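# Pointwise-Competitive Selective Classification Without Compression Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

A selective classifier is *pointwise competitive* if it agrees with the best hypothesis in its class wherever it does not abstain. Wiener and El-Yaniv (2015) proved that, under a $(\beta_1,\beta_2)$-Bernstein condition, their strategy LESS learns such a classifier from $m$ noisy examples, with confidence $1-\delta$ and rejection rate $\beta_1\cdot O\big((\mathrm{polylog}(m)\log(1/\delta)/m)^{\beta_2/2}\big)$. The result covers linear separators under Gaussian mixtures and axis-aligned rectangles under product distributions, and its proof rests on the theory of version space compression sets. We give a short direct proof whose only outside ingredient is the textbook VC inequality. The key observation is that, in suitable coordinates, two linear separators that disagree at a point also disagree on a box of known volume with a corner at that point. The proof yields the same rates, with explicit constants.

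## 1. Introduction

Why can a classifier that must match the best hypothesis on every accepted point afford to reject so few points? The *low error selective strategy* (LESS) of Wiener and El-Yaniv (2015) rejects a point when two hypotheses of nearly minimal training error label it differently. Under a Bernstein condition, all such hypotheses are close to the true risk minimizer $f^*$, so each differs from $f^*$ on a small set. The difficulty is to show that the *union* of these infinitely many small sets is still small.

The main result of Wiener and El-Yaniv (their Corollaries 12 and 14) concerns two problems: linear separators under any finite mixture of Gaussians, and axis-aligned rectangles of mass at least $\lambda$ under a continuous product distribution. It states that, with probability at least $1-\delta$, LESS is pointwise competitive and its coverage satisfies

$$\Phi\ \ge\ 1-\beta_1\cdot O\Big(\big(\mathrm{polylog}(m)\cdot\log(1/\delta)/m\big)^{\beta_2/2}\Big).\tag{1}$$

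Their proof controls the union in three stages. The noisy problem is first replaced by a realizable one. A leave-one-out argument then bounds the disagreement coefficient by a quantile of the version space compression set size of a random sample. Finally, this quantile is bounded by theorems from two other papers (El-Yaniv & Wiener, 2010; Wiener, Hanneke, & El-Yaniv, 2015).

We remove all three stages by writing down a set that contains the union and measuring it. For linear separators, this is the set where a product of $d$ independent distances is small. For rectangles, it is a union of $2d$ thin slabs.

Section 2 fixes notation. Section 3 proves the short statistical step, which is the argument of Wiener and El-Yaniv in condensed form. Section 4 contains the new argument and completes the proof of (1) in Corollaries 6 and 8. Section 5 credits the sources of the ideas.

## 2. Selective Classification and the Bernstein Condition: Preliminary Definitions

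Let $P$ be a distribution on $\mathcal X\times\{\pm1\}$ with marginal $\mu$ on $\mathcal X$. Let $\mathcal F$ be a class of classifiers of VC-dimension $v\ge1$; we reserve $d$ for the dimension of the feature space. The learner receives $m\ge v$ independent examples from $P$. Write $R(f)$ and $\hat R(f)$ for the true and empirical 0/1 risks, and let $f^*$ and $\hat f$ be respective minimizers in $\mathcal F$. Appendix A treats the case where $f^*$ is only a limit of members of $\mathcal F$. The usual measurability conventions apply.

A *selective classifier* $(f,g)$ predicts $f(x)$ when $g(x)=1$ and abstains when $g(x)=0$. Its *coverage* is $\Phi(f,g)\triangleq\mu\{g=1\}$. It is *pointwise competitive* if $g(x)=1$ implies $f(x)=f^*(x)$.

For $G\subseteq\mathcal F$, let $DIS(G)$ be the set of points at which some two members of $G$ differ, and put $\Delta G\triangleq\mu(DIS(G))$. The ball of radius $r$ around $f_0$ is

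$$B(f_0,r)\triangleq\{f\in\mathcal F:\ \mu\{f\ne f_0\}\le r\}.$$

At every point of $DIS(B(f_0,r))$, some member of the ball differs from $f_0$.

Let $\beta_1\ge1$ and $0<\beta_2\le1$. The *$(\beta_1,\beta_2)$-Bernstein condition* requires $\mathbb Eh^2\le\beta_1(\mathbb Eh)^{\beta_2}$ for every excess loss $h=\mathbb I(f(X)\ne Y)-\mathbb I(f^*(X)\ne Y)$ with $f\in\mathcal F$. Since $h^2=\mathbb I(f(X)\ne f^*(X))$, the condition says exactly that

$$\mu\{f\ne f^*\}\le\beta_1\big(R(f)-R(f^*)\big)^{\beta_2}\qquad\text{for all }f\in\mathcal F.\tag{2}$$

## 3. The LESS Strategy and a General Coverage Bound

Given $0<\delta<1$, set

$$\sigma\triangleq2\sqrt{\frac{2v\ln(2em/v)+\ln(8/\delta)}{m}},\qquad r_m\triangleq\beta_1(4\sigma)^{\beta_2}.$$

In the notation of Wiener and El-Yaniv, $\sigma=\sigma(m,\delta/4,v)$, so the following is their strategy with its original threshold.

> **Strategy 1** (LESS; Wiener & El-Yaniv, 2015)
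> 1. Find an empirical risk minimizer $\hat f$.
> 2. Let $G=\{f\in\mathcal F:\hat R(f)\le\hat R(\hat f)+2\sigma\}$.
> 3. Return $(\hat f,g)$, where $g(x)=0$ exactly when $x\in DIS(G)$.

The next theorem is the one result that we quote without proof.

**Theorem 1** (VC inequality; Mohri, Rostamizadeh, & Talwalkar, 2018, Corollary 3.19). *For any $0<\eta<1$, with probability at least $1-\eta$, every $f\in\mathcal F$ satisfies*

$$R(f)\le\hat R(f)+\sqrt{\frac{2v\ln(em/v)}{m}}+\sqrt{\frac{\ln(1/\eta)}{2m}}.$$

Negating the labels turns $R,\hat R$ into $1-R,1-\hat R$, which gives the same bound in the other direction. For $\eta=\delta/4$, each square root is less than $\sigma/2$. Hence, with probability at least $1-\delta/2$,

$$\sup_{f\in\mathcal F}|R(f)-\hat R(f)|<\sigma.\tag{3}$$

**Lemma 2.** *If (3) holds, the output of LESS is pointwise competitive. If (2) also holds, then*

$$\Phi(\hat f,g)\ge1-\Delta B(f^*,r_m).$$

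*Proof.* We have $\hat R(f^*)\le R(f^*)+\sigma\le R(\hat f)+\sigma\le\hat R(\hat f)+2\sigma$. Thus $f^*$ and $\hat f$ both lie in $G$, and they agree outside $DIS(G)$. Next, every $f\in G$ satisfies

$$R(f)\le\hat R(f)+\sigma\le\hat R(f^*)+3\sigma\le R(f^*)+4\sigma.$$

By (2), $G\subseteq B(f^*,r_m)$, so $1-\Phi(\hat f,g)=\Delta G\le\Delta B(f^*,r_m)$. $\square$

**Remark 3.** The disagreement coefficient (Hanneke, 2007) is $\theta(r_0)\triangleq\sup_{r>r_0}\Delta B(f^*,r)/r$. Since $r_m>(2\sigma)^{\beta_2}$, Lemma 2 gives $\Phi\ge1-r_m\,\theta((2\sigma)^{\beta_2})$. This is the general bound of Wiener and El-Yaniv (their Corollary 7, of which their Corollary 8 is the case of polylogarithmic $\theta$). We will not need it.

## 4. Distribution-Dependent Coverage Bounds for LESS

It remains to bound $\Delta B(f_0,r)$, a quantity that involves neither labels nor samples. From now on, $\mathcal X=\mathbb R^d$.

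We begin with linear separators $f(x)=\mathrm{sign}(w\cdot x+b)$, where $w$ and $b$ are arbitrary, under a single Gaussian. The plan is to view the Gaussian as the uniform distribution on a cube, with $f_0$ cutting the cube parallel to a face. A hypothesis close to $f_0$ can then disagree with it only near the cut or near a face.

**Lemma 4** (one Gaussian). *Let $\mathcal F$ be the class of linear separators and let $\mu$ be any Gaussian on $\mathbb R^d$, possibly degenerate. For all $f_0\in\mathcal F$ and $0<r\le1$,*

$$\Delta B(f_0,r)\le2^{d+1}\,r\,\ln^{d-1}(e/r).$$

*Proof.* **Coordinates.** Write $\mu=N(\xi,AA^\top)$ with $A$ a $d\times d$ matrix, and let $w_0$ be the weight vector of $f_0$. Multiplying $A$ on the right by an orthogonal matrix does not change $\mu$, so we may assume that $A^\top w_0$ is a multiple of the first basis vector. Let $\Psi$ be the standard normal CDF, and define

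$$T(u)\triangleq\xi+A\big(\Psi^{-1}(u_1),\dots,\Psi^{-1}(u_d)\big)^\top,\qquad u\in(0,1)^d.$$

If $u$ is uniform on the cube, then $T(u)$ has law $\mu$. For any $w$ and $b$,

$$w\cdot T(u)+b=\text{const}+\sum_{i=1}^d(A^\top w)_i\,\Psi^{-1}(u_i),\tag{4}$$

and each summand is monotone in its own coordinate. For $f_0$, all summands after the first vanish. Hence there is $a\in[0,1]$ such that $f_0\circ T$ is constant on $\{u_1<a\}$ and constant on $\{u_1>a\}$. Put

$$\rho_1\triangleq\min\{u_1,\ 1-u_1,\ |u_1-a|\},\qquad \rho_i\triangleq\min\{u_i,\ 1-u_i\}\quad(i\ge2).$$

**The box.** Suppose that some $f\in B(f_0,r)$ differs from $f_0$ at $T(u)$. For each $i$, choose a direction $s_i\in\{\pm1\}$ in which moving $u_i$ weakly pushes the sum (4) for $f$ toward the label $f(T(u))$: upward if that label is $+1$, and downward otherwise. Consider the box

$$\{u+(s_1t_1,\dots,s_dt_d):\ 0\le t_i<\rho_i\text{ for all }i\}.$$

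It lies in the cube. The function $f\circ T$ is constant on it by the choice of directions, and $f_0\circ T$ is constant on it because the box does not reach the cut at $a$. The two therefore disagree on the whole box, and so

$$\rho_1\rho_2\cdots\rho_d\le\mu\{f\ne f_0\}\le r.$$

The left side does not depend on $f$. Consequently $\Delta B(f_0,r)\le\Pr\{\rho_1\cdots\rho_d\le r\}$, where $u$ is uniform on the cube.

**The volume.** The $\rho_i$ are independent, $\Pr\{\rho_1\le t\}\le4t$ for $t\ge0$, and $V_i\triangleq2\rho_i$ is uniform on $(0,1)$ for $i\ge2$. Thus

$$\Pr\{\rho_1\cdots\rho_d\le r\mid V_2,\dots,V_d\}\ \le\ \min\Big\{1,\frac{2^{d+1}r}{V_2\cdots V_d}\Big\}\ \le\ 2^{d+1}r\prod_{i=2}^d\frac1{\max\{V_i,r\}}.$$

The last inequality is immediate if all $V_i\ge r$, and otherwise its right side exceeds $1$. To finish, take expectations and use $\int_0^1dt/\max\{t,r\}=\ln(e/r)$. $\square$

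When we pass to a mixture, the mixing weights cancel.

**Lemma 5** (mixtures). *Let $\mathcal F$ be the class of linear separators and let $\mu$ be a mixture of $n$ Gaussians on $\mathbb R^d$. For all $f_0\in\mathcal F$ and $0<r\le1$,*

$$\Delta B(f_0,r)\le2^{d+1}\,n\,r\,\ln^{d-1}(e/r).$$

*Proof.* Write $\mu=\sum_jp_j\mu_j$ and $D=DIS(B(f_0,r))$. It suffices to show that $p_j\mu_j(D)\le2^{d+1}r\ln^{d-1}(e/r)$ for each $j$. This is clear if $p_j\le r$. Otherwise, every $f\in B(f_0,r)$ has $\mu_j\{f\ne f_0\}\le r/p_j<1$, and Lemma 4 applied to $\mu_j$ gives

$$p_j\mu_j(D)\le2^{d+1}r\ln^{d-1}(ep_j/r)\le2^{d+1}r\ln^{d-1}(e/r).\qquad\square$$

This proves the first half of the main result.

**Corollary 6** (linear separators). *Let $\mathcal F$ be the class of linear separators on $\mathbb R^d$, let $\mu$ be a mixture of $n$ Gaussians, and assume (2). With probability at least $1-\delta$, the output of LESS is pointwise competitive and*

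$$\Phi(\hat f,g)\ge1-\beta_1\cdot2^{d+1}n\,\ln^{d-1}(em)\,(4\sigma)^{\beta_2}.$$

*Proof.* Apply Lemma 2 on the event (3). The coverage bound is trivial if $r_m\ge1$. Otherwise apply Lemma 5 with $r=r_m$. Since $\sigma\ge m^{-1/2}$, we have $r_m\ge1/m$, and so $\ln(e/r_m)\le\ln(em)$. $\square$

We turn to axis-aligned rectangles, that is, classifiers whose positive set is a product of intervals. Here the point is that a face of a heavy rectangle cannot move far without sweeping over substantial mass.

**Lemma 7** (rectangles). *Let $\mu=\mu_1\times\dots\times\mu_d$, where each $\mu_i$ has a continuous CDF $F_i$. Let $\mathcal F$ be the class of axis-aligned rectangles of mass at least $\lambda>0$. For all $f_0\in\mathcal F$ and $r>0$,*

$$\Delta B(f_0,r)\le4dr/\lambda.$$

*Proof.* We may assume $r<\lambda$. Let $I=\prod_iI_i$ be the rectangle of $f_0$, and let $J=\prod_iJ_i$ be that of some $f\in B(f_0,r)$. The two rectangles intersect, because $r<\lambda$. The points of $I$ whose $i$th coordinate lies outside $J_i$ have mass

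$$\mu_i(I_i\setminus J_i)\prod_{k\ne i}\mu_k(I_k)\ \ge\ \lambda\,\mu_i(I_i\setminus J_i).$$

Hence $\lambda\mu_i(I_i\setminus J_i)\le\mu(I\setminus J)$. Exchanging $I$ and $J$ and adding, we get $\mu_i(I_i\triangle J_i)\le r/\lambda$.

If $f(x)\ne f_0(x)$, then $x_i\in I_i\triangle J_i$ for some $i$. The set $I_i\triangle J_i$ then contains every point strictly between $x_i$ and some endpoint $c$ of $I_i$, possibly infinite. Indeed, if $x_i\in J_i\setminus I_i$, the nearer endpoint works because $J_i$ meets $I_i$. If $x_i\in I_i\setminus J_i$, the endpoint on the side of $x_i$ away from $J_i$ works. Therefore

$$|F_i(x_i)-F_i(c)|\le r/\lambda.$$

The $2d$ pairs $(i,c)$ define $2d$ such slabs, none of which depends on $f$. Each has mass at most $2r/\lambda$, since $F_i(X_i)$ is uniform on $[0,1]$. $\square$

Lemmas 2 and 7, applied on the event (3), give the second half of the main result.

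**Corollary 8** (rectangles). *Let $\mathcal F$ and $\mu$ be as in Lemma 7, and assume (2). With probability at least $1-\delta$, the output of LESS is pointwise competitive and*

$$\Phi(\hat f,g)\ge1-\beta_1\cdot\frac{4d}{\lambda}\,(4\sigma)^{\beta_2}.$$

To put these bounds in the form (1), recall that both classes have $v\le2d$. Hence $\sigma^2=O(d\log m\cdot\log(1/\delta)/m)$ for $m\ge2$ and $\delta\le1/2$. Corollary 6 then gives (1) with $\mathrm{polylog}(m)=(\log m)^{1+2(d-1)/\beta_2}$, and Corollary 8 gives it with $\mathrm{polylog}(m)=\log m$. These are the powers that the original proof produces. The implied constants depend only on $(d,n)$ and $(d,\lambda)$, respectively. In particular, they do not depend on $f^*$, or on the means, covariances and weights of the mixture.

## 5. Related Work

The strategy, the rate (1) and the argument of Lemma 2 are due to Wiener and El-Yaniv (2015). For the geometric step they rely on Wiener et al. (2015), who bound the disagreement coefficient through the version space compression set size. Gelbhart and El-Yaniv (2019) analyze an improved strategy without the Bernstein condition, and they cite the same source for the two problems considered here. We know of no earlier proof of (1), with constants uniform over the target and the distribution, that avoids compression sets or the closely related teaching dimension.

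The closest ancestor of Lemma 4 is the compression bound of El-Yaniv and Wiener (2010). They slice each Gaussian along the target hyperplane and bound the number of convex hull vertices of a random sample from each slice. This uses the count of coordinatewise maxima by Bentley, Kung, Schkolnick, and Thompson (1978). Two ideas come from that line of work: a suitably rotated Gaussian keeps independent coordinates after slicing, and a halfspace contains an orthant at each of its points. Our contribution is to apply these ideas to the measure itself. The auxiliary sample, the count of its maxima, the tail bound for that count and the conversion back to a disagreement region then all become unnecessary.

When $f_0$ is constant, $DIS(B(f_0,r))$ is the *wet part* of convex geometry, whose order $r\log^{d-1}(1/r)$ for a cube is classical (see Bárány & Larman, 1988). Tao and Wang (2019, Lemma 5) give the corresponding disagreement coefficient bound for the uniform distribution on a cube and a target halfspace disjoint from it. Direct bounds are also known for homogeneous separators under the uniform distribution on the sphere (Hanneke, 2007) and under isotropic log-concave distributions (Balcan & Long, 2013). These statements do not cover arbitrary separators under Gaussian mixtures. The componentwise argument of Lemma 5 is standard (see Hanneke, 2014, Chapter 7).

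For rectangles, covering errors by slabs along the faces goes back at least to Blumer, Ehrenfeucht, Haussler, and Warmuth (1989), and Wiener et al. (2015) also use the marginal CDFs as coordinates. The route through compression sets bounds the disagreement coefficient by $128(d/\lambda)\ln(160d)$. Lemma 7 gives $4d/\lambda$.

## 6. Concluding Remarks

The coverage of LESS follows from one uniform deviation event and one volume estimate for each class. The volume estimates do not mention the learner, so they can be inserted into any bound stated in terms of the disagreement coefficient, including label complexity bounds for active learning.

We have not tried to optimize the factor $2^{d+1}$ or the exponent $d-1$ in Lemma 4. How far can they be reduced by an equally short argument? Also, Gaussianity was used only to obtain independent continuous coordinates, one of which determines $f_0$. Is there a comparably simple substitute for the box under general log-concave distributions, where such coordinates need not exist?

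## Appendix A. Infimal Hypotheses

Wiener and El-Yaniv also allow $f^*$ to lie outside $\mathcal F$, provided that $R(f^*)=\inf_{f\in\mathcal F}R(f)$ and there are $f_k\in\mathcal F$ with $\varepsilon_k\triangleq\mu\{f_k\ne f^*\}\to0$. Such an $f^*$ can be altered on any null set, so agreement with it can only be required almost everywhere. With this reading, Corollaries 6 and 8 remain valid.

To see this, assume (3) and let $s<\sigma$ be the supremum appearing there. Since $R(f_k)\le R(f^*)+\varepsilon_k\le R(\hat f)+\varepsilon_k$, we have $\hat R(f_k)\le\hat R(\hat f)+2s+\varepsilon_k$. Thus $f_k\in G$ for all large $k$, and $\mu\{g=1,\ \hat f\ne f^*\}\le\varepsilon_k\to0$.

For coverage, every $f\in G$ satisfies $R(f)\le\hat R(f_k)+3\sigma\le R(f_k)+4\sigma$ for all $k$, and hence $R(f)\le R(f^*)+4\sigma$. By (2),

$$G\subseteq B(f^*,r_m)\subseteq B(f_k,r_m+\varepsilon_k).$$

Both coverage bounds are trivial if $r_m\ge1$. Otherwise, apply Lemma 5 or Lemma 7 with center $f_k$, and let $k\to\infty$. $\square$
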